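# Which Curve Does Impartial Trimming Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust representative of a sample of curves is obtained by minimizing the impartially trimmed loss over the sample itself. We ask which curve is chosen. We assume that the process has infinitely many independent coordinates, with continuous, symmetric and strictly unimodal densities. No condition on moments or on the decay of the coordinates is imposed. We show that the rank of the chosen curve, in order of distance to the true center, converges in distribution without normalization, jointly over trimming levels. We also obtain limit laws for its norm and its coordinates. For the quadratic loss, the probability of choosing the nearest curve tends to a limit strictly between zero and one. The limiting rank then has a regularly varying tail with an explicit exponent, and infinite mean under heavy trimming. For the same loss, concentration steps started at the chosen curve identify the nearest one with probability tending to one if and only if their number tends to infinity.

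*Mathematics Subject Classification.* Primary 62R10, 62G35; Secondary 60G70, 60G55.

*Key words and phrases.* Impartial trimming, functional data, medoid, small balls, Poisson process.

## 1. Introduction

A sample of curves is often summarized by one of its members: a typical day, household or share. Unlike an average, such a summary is an actual individual that can be examined further. The identity of the chosen curve then matters, and not only its distance to the center of the distribution.

Impartial trimming, due to Gordaliza [**8**], locates the center by minimizing a loss after discarding the proportion $\alpha$ of the data that fits worst. Cuesta-Albertos and Fraiman [**4**] developed it for functional data; see also [**5**]. Because the minimization is expensive, they proposed to restrict it to the observed curves. They proved that the curve so selected is consistent, and suggested using it as a representative individual or as the starting point of an iterative algorithm.

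Consistency does not say which curve is selected. Without trimming, the quadratic loss selects exactly the curve nearest to the sample mean. Does the trimmed loss select, at least in large samples, the curve nearest to the trimmed mean? Do different trimming levels agree on the choice?

We answer these questions for all the distributions in the uniqueness theorem [**4**, Theorem 4.4], which have independent, symmetric and strictly unimodal coordinates. For the quadratic loss the answers are as follows.

(a) The rank of the selected curve has a nondegenerate limit law. The nearest curve is missed with a probability that tends neither to zero nor to one.

(b) The tail of this law is $k^{-p}$, up to a power of $\log k$, with $p$ explicit. Under heavy trimming $p<1$.

(c) When $\alpha$ runs over a compact subset of $(0,1)$, the ranks of all the selected curves converge in distribution to a finite random set. For Gaussian data, two different levels agree with a limiting probability strictly between zero and one.

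The convergence statements hold for every continuous and strictly increasing loss.

Previous results of which we are aware are of a different kind. A central limit theorem for the unrestricted estimate in finite dimension is given in [**7**]. Minimizers restricted to the sample are known as medoids, and their consistency is studied in [**1**]. A finite configuration in which the medoid is not the point nearest to the geometric median appears in [**15**]. Recently, Lyu and Zhou [**13**] constructed confidence sets for the observation that maximizes a population depth. That problem concerns the error in estimating the criterion. Here that error is negligible, and the phenomenon comes from the population criterion itself.

Two of our tools have close antecedents. The first is exponential tilting for the lower tail of a series of independent positive terms. This method, and the resulting Gumbel behavior, are found in Davis and Resnick [**6**], Lifshits [**12**] and Mas [**14**] for weighted i.i.d. terms. We need a local version that keeps track of the coordinates and allows them unrelated distributions. The second is the Poisson functional representation of Li and El Gamal [**11**], of which our limit turns out to be an instance. The conditional law of its index is known; see Li and Anantharam [**10**].

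Section 2 contains the definitions, and Section 3 the limit theorem. In Section 4 we study the limiting rank. Section 5 deals with the iterative algorithm, and Section 6 with Gaussian examples. The longer proofs are collected in the Appendix.

## 2. Definitions and assumptions

Let $E$ be an infinite dimensional separable Hilbert space, such as $L^2[0,1]$, with orthonormal basis $\{e_j\}$. We write $x_j=\langle x,e_j\rangle$. Let $X,X_1,X_2,\dots$ be i.i.d. $E$-valued random elements with distribution $P$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. We assume throughout:

**(H)** $X=\mu+\sum_j Z_je_j$, where the $Z_j$ are independent and $Z_j$ has a continuous even density $f_j$, strictly decreasing on $[0,\infty)$.

This covers every Gaussian distribution with injective covariance operator, and it allows arbitrarily heavy tails. By translation equivariance we take $\mu=0$.

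### 2.1. The selected curve

The loss is a continuous, strictly increasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. The *quadratic loss* is $\Phi(t)=t^2$. Put $\Psi(s)=\Phi(\sqrt s)$. Given $\alpha\in(0,1)$, we always write $\beta=1-\alpha$. The trimmed loss of $m\in E$ under a probability $Q$ is

$$D_\alpha(m,Q):=\inf_\tau\int\Phi(\|x-m\|)\tau(x)\,dQ(x)=\int_0^\infty\big(\beta-Q[\overline B(m,\sqrt s)]\big)_+\,d\Psi(s).\tag{2.1}$$

The infimum is over measurable $\tau:E\to[0,1]$ with $\int\tau\,dQ=\beta$. It is attained by keeping the mass nearest to $m$, which gives the second expression. An *empirical trimmed mean* $m_n(\alpha)$ is a minimizer of $D_\alpha(\cdot,P_n)$ over $E$. One exists in the convex hull of the sample.

**Definition 2.1.** Order the sample so that $\|X_{(1)}\|<\dots<\|X_{(n)}\|$. A curve is *selected at level* $\alpha$ if it minimizes $D_\alpha(\cdot,P_n)$ over the sample. We denote it by
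$$\hat m_n(\alpha)=X_{(R_n(\alpha))},$$
ties being broken in any measurable way, and call $R_n(\alpha)$ its *rank*. For $A\subset(0,1)$, $\mathcal R_n(A)$ is the set of ranks of all the curves selected at some level in $A$.

### 2.2. Coefficients and normalization

Let $S=\|X\|^2$, with distribution function $F$, and let $c_j=\mathbb E\min(Z_j^2,1)$. Since $S<\infty$, the three series theorem gives $\sum c_j<\infty$. Let $E_*\supset E$ be the Hilbert space of sequences with norm
$$|x|_*^2=\sum_jc_jx_j^2 .$$
Then $|x|_*\le\|x\|$, and $E_*$ carries the law $\gamma$ of a sequence of independent $N(0,1)$ variables.

Let $\rho$ be the density of $S$, and $\rho_j$ that of the measure $\mathbb E[Z_j^2;\,S\in ds]$. Define $s_\alpha$ by $F(s_\alpha)=\beta$, and set

$$\kappa_j(\alpha):=\frac{2\int_0^{s_\alpha}\rho_j'\,d\Psi}{\int_0^{s_\alpha}\rho\,d\Psi}.\tag{2.2}$$

For the quadratic loss, $\kappa_j(\alpha)=2\rho_j(s_\alpha)/\beta$. These definitions are justified by the next lemma.

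**Lemma 2.2.** *The densities $\rho,\rho_j$ belong to $C^\infty(\mathbb R)$ and are positive on $(0,\infty)$. Each $\kappa_j$ is continuous. For every compact $A\subset(0,1)$ there is $C$ such that*
$$\sup_{\alpha\in A}|\kappa_j(\alpha)|\le Cc_j\ \text{ for all } j,\qquad \sup_{\alpha\in A}\sup_j\kappa_j(\alpha)<1.$$
*If $\Psi$ is concave, as it is for $\Phi(t)=t$ and $\Phi(t)=t^2$, all the $\kappa_j(\alpha)$ are positive.*

For $\theta>0$ put
$$\Lambda(\theta)=\mathbb Ee^{-\theta S},\qquad a(\theta)=-(\log\Lambda)'(\theta),\qquad\sigma^2(\theta)=\theta^2(\log\Lambda)''(\theta).$$

**Lemma 2.3.** *For large $n$ the equation*
$$n\Lambda(\theta)e^{\theta a(\theta)}=\sqrt{2\pi}\,\sigma(\theta)\tag{2.3}$$
*has a solution $\theta_n\ge1$. For any choice of solutions, with $a_n=a(\theta_n)$,*
$$\theta_n\to\infty,\qquad\log\theta_n=o(\log n),\qquad a_n\to0,\qquad\theta_na_n\to\infty.$$

These sequences depend neither on $\alpha$ nor on $\Phi$.

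## 3. Asymptotic distribution of the selected curve

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $\xi_i=(\xi_{ij})_{j\ge1}$, $i\ge1$, be i.i.d. with law $\gamma$ and independent of these points. Define
$$q_\alpha(x)=\frac12\sum_j\kappa_j(\alpha)x_j^2,\qquad V_i(\alpha)=\log\Gamma_i-q_\alpha(\xi_i).$$
Let $R(\alpha)$ be the index minimizing $V_i(\alpha)$. Let $\mathcal R(A)$ be the set of indices that minimize it for some $\alpha\in A$.

**Theorem 3.1.** (Limit law) *Assume* (H). *For each $\alpha\in(0,1)$, $R(\alpha)$ exists and is unique almost surely, and*
$$\Big(R_n(\alpha),\ \theta_n\big(\|\hat m_n(\alpha)\|^2-a_n\big),\ \sqrt{2\theta_n}\,\hat m_n(\alpha)\Big)\ \xrightarrow{d}\ \big(R(\alpha),\ \log\Gamma_{R(\alpha)},\ \xi_{R(\alpha)}\big)$$
*in $\mathbb N\times\mathbb R\times E_*$. The convergence holds jointly for finitely many levels.*

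*Moreover, for every nonempty compact $A\subset(0,1)$, the set $\mathcal R(A)$ is almost surely finite, and $\mathbb P[\mathcal R_n(A)=I]\to\mathbb P[\mathcal R(A)=I]$ for every finite $I\subset\mathbb N$.*

The rank $R_n$ refers to the unknown center, but it can be read from the data.

**Corollary 3.2.** *Fix $\alpha$. With probability tending to one, $\hat m_n(\alpha)$ also has rank $R_n(\alpha)$ in order of distance to the empirical trimmed mean $m_n(\alpha)$. Furthermore, $\|\hat m_n(\alpha)\|^2/a_n\to1$ in probability.*

**Remark 3.3.** Near the center, the trimmed loss is approximately an increasing function of $\|m\|^2-\sum\kappa_jm_j^2$. For the innermost curves the first term has order $a_n$ and the second has the much smaller order $1/\theta_n$. One might therefore expect the second term to be irrelevant. However, the gaps between the smallest squared norms also have order $1/\theta_n$. This balance holds for every distribution satisfying (H), however smooth or rough its paths.

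## 4. The limiting rank

Fix $\alpha$ and omit it from the notation. Put $\zeta=\xi_R$ and
$$\ell(x)=\prod_j(1-\kappa_j)^{1/2}e^{\kappa_jx_j^2/2},\qquad h(y)=\int\big(\ell(y)-\ell(x)\big)_+\,d\gamma(x).$$
Thus $\ell$ is the density, with respect to $\gamma$, of a sequence of independent $N(0,(1-\kappa_j)^{-1})$ variables, and $R$ minimizes $\Gamma_i/\ell(\xi_i)$. The following proposition specializes known facts [**11, 10**]. We include the short proof.

**Proposition 4.1.** *The $\zeta_j$ are independent, with laws $N(0,(1-\kappa_j)^{-1})$. The variable $\Gamma_R/\ell(\zeta)$ is standard exponential and independent of $\zeta$. Finally,*
$$\mathbb P[R>k]=\mathbb E\left(\frac{h(\zeta)}{1+h(\zeta)}\right)^k,\qquad k\ge1.\tag{4.1}$$

*Proof.* The points $(\Gamma_i/\ell(\xi_i),\xi_i)$ form a Poisson process with intensity $du\otimes\ell\,d\gamma$. Its first point $(\mathcal E,\zeta)$ has the stated law. Given that point, $R-1$ counts the points $(u,x)$ with $\mathcal E<u<\mathcal E\ell(\zeta)/\ell(x)$. It is therefore Poisson with mean $\mathcal Eh(\zeta)$. Integrating out $\mathcal E$ gives (4.1). □

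**Theorem 4.2.** (Tail of the rank) *Assume* (H) *and that $\Psi$ is concave. Let $\bar\kappa=\max_j\kappa_j$, let $d$ be the number of indices attaining this maximum, and put $p=(1-\bar\kappa)/\bar\kappa$. Then*
$$\lim_n\mathbb P[\hat m_n=X_{(1)}]=\mathbb E\,\frac1{1+h(\zeta)}\in(0,1),$$
*and, for some $C\in(0,\infty)$,*
$$\mathbb P[R>k]\sim C\,k^{-p}(\log k)^{d/2-1},\qquad k\to\infty.$$
*In particular, $\mathbb ER<\infty$ if and only if $\bar\kappa<1/2$.*

*Proof.* The limit follows from Theorem 3.1 and (4.1). It is positive because $h\le\ell<\infty$. It is less than one because $\zeta$ and $\xi_1$ have different laws.

Up to an additive constant, $2\log\ell(\zeta)=\sum w_jN_j^2$, where $w_j=\kappa_j/(1-\kappa_j)$ and the $N_j$ are independent $N(0,1)$. Zolotarev's theorem [**18**] says that, for positive summable weights whose maximum $\bar w$ has multiplicity $d$,
$$\mathbb P\Big[\sum w_jN_j^2>x\Big]\sim\prod_{w_j<\bar w}(1-w_j/\bar w)^{-1/2}\;\mathbb P[\chi_d^2>x/\bar w].$$
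Here $\bar w=1/p$, so $\mathbb P[\ell(\zeta)>u]\sim C'u^{-p}(\log u)^{d/2-1}$.

Let $H=1/\log(1+1/h(\zeta))$, with $H=0$ if $h(\zeta)=0$. By (4.1), $\mathbb P[R>k]=\mathbb P[\mathcal EH>k]$, where $\mathcal E$ is standard exponential and independent of $H$. Since $h(\zeta)\le H\le h(\zeta)+1$ and $\ell-1\le h\le\ell$, we have $|H-\ell(\zeta)|\le1$. Hence $H$ and $\ell(\zeta)$ have equivalent tails.

By Breiman's lemma [**2**], if a nonnegative $H$ has a regularly varying tail of index $-p$ and an independent $\mathcal E\ge0$ has a moment of order larger than $p$, then $\mathbb P[\mathcal EH>k]\sim\mathbb E[\mathcal E^p]\,\mathbb P[H>k]$. This gives the tail of $R$, which is summable exactly when $p>1$. □

**Corollary 4.3.** *Assume* (H) *and take the quadratic loss. Then $p\to0$ as $\alpha\to1$. Hence, for every $\alpha$ close enough to one, $R_n(\alpha)$ is bounded in probability but $\mathbb ER_n(\alpha)\to\infty$.*

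*Proof.* Formula (7.4) below gives $\kappa_1\ge f_1(\sqrt{s_\alpha})/f_1(0)$, which tends to one. Apply Theorem 4.2 and Fatou's lemma. □

**Corollary 4.4.** *Under* (H), *$\mathbb P[\hat m_n(\alpha)=\hat m_n(\alpha')]$ has a positive limit for any two levels. The limit is one if and only if $\kappa_j(\alpha)=\kappa_j(\alpha')$ for all $j$.*

*Proof.* The limit is $\mathbb P[R(\alpha)=R(\alpha')]$. Given $(\Gamma_1,\xi_1)$, the number of later points that beat the first at either level is Poisson with finite mean. So $R(\alpha)=R(\alpha')=1$ with positive probability. If $R(\alpha)=R(\alpha')$ almost surely, the variances in Proposition 4.1 must agree. The converse is immediate. □

## 5. Computational aspects

In this section the loss is quadratic and $\alpha$ is fixed. The natural way to improve a candidate $m$ is the concentration step (compare [**16**]), which averages the curves retained around it:
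$$M_n(m)=\frac1\beta\int x\,\tau_m(x)\,dP_n(x),$$
where $\tau_m$ attains the infimum in (2.1) for $Q=P_n$. Consider the following procedure.

1. Set $u_n^0=\hat m_n$.
2. Compute $u_n^{l+1}=M_n(u_n^l)$ for $l=0,\dots,k-1$.
3. Return a sample curve nearest to $u_n^k$. Denote its rank by $R_n^k$.

Let $Kx=(\kappa_jx_j)_j$. By Lemma 2.2, $K$ maps $E_*$ continuously into $E$.

**Theorem 5.1.** *Assume* (H) *and take the quadratic loss.*

(a) *For each fixed $k\ge1$, $\sqrt{2\theta_n}\,u_n^k$ converges in distribution in $E$ to the Gaussian element $K^k\zeta$.*

(b) *For a deterministic sequence of integers $k_n\ge0$, $\mathbb P[R_n^{k_n}=1]\to1$ if and only if $k_n\to\infty$.*

Thus the first step reduces the order of the error from $\sqrt{a_n}$ to $\theta_n^{-1/2}$, and no further fixed number of steps improves that order. To identify the nearest curve, any diverging number of steps is enough.

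## 6. Some Gaussian examples

Take the quadratic loss and $Z_j\sim N(0,\lambda_j)$. Integration by parts in (7.4) gives
$$1-\kappa_j=\frac{\mathbb E[Z_j^2\mid S\le s_\alpha]}{\lambda_j}=\frac{\mathbb P[S+2\lambda_j\mathcal E\le s_\alpha]}{\beta},\tag{6.1}$$
where $\mathcal E$ is standard exponential and independent of $S$. The second equality holds because the size-biased $\chi^2_1$ law is $\chi_3^2$.

So $\kappa_j$ is the fraction of the variance of the $j$-th principal component that trimming removes, and it is largest for the leading component. *The limiting rank has finite mean exactly when trimming removes less than half of the variance of the leading component.*

Also, $\sum\lambda_j(1-\kappa_j)=\mathbb E[S\mid S\le s_\alpha]$ is strictly decreasing in $\alpha$. By Corollary 4.4, two different levels agree with a limiting probability in $(0,1)$.

**Example 6.1.** For Brownian motion on $[0,1]$, $\Lambda(\theta)=(\cosh\sqrt{2\theta})^{-1/2}$. Equation (2.3) gives $\sqrt{2\theta_n}\sim4\log n$ and $a_n\sim1/(8\log n)$. The selected curve has norm asymptotic to $(8\log n)^{-1/2}$. Each of its coordinates, multiplied by $4\log n$, has a normal limit. One concentration step reduces the norm to order $1/\log n$.

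**Example 6.2.** Let $X$ be a Brownian bridge minus its integral, in the space of functions with zero integral. The eigenvalues are $(2\pi k)^{-2}$, $k\geq 1$, each of multiplicity two. Hence $d=2$ and $\mathbb P[R>k]\sim Ck^{-p}$. With $t=2\pi^2s_\alpha$,
$$\alpha=2\sum_{k\ge1}(-1)^{k-1}e^{-k^2t},\qquad\beta\bar\kappa=\Big(2t-\frac32\Big)e^{-t}+2\sum_{k\ge2}\frac{(-1)^kk^2}{k^2-1}e^{-k^2t}.$$
The first formula is Watson's [**17**]. For the second, (6.1) shows that $\beta\bar\kappa$ is the density of $2\pi^2S+\mathcal E$ at $t$. Its Laplace transform $\pi\sqrt z/((1+z)\sinh\pi\sqrt z)$ is inverted by residues.

Moreover, $\mathbb P[R>1]$ is at least the total variation distance between the laws of the two leading coordinates of $\zeta$ and of $\xi_1$. This distance is $\bar\kappa(1-\bar\kappa)^p$. The formulas give the following rounded values.

| $\alpha$ | $\bar\kappa$ | $p$ | lower bound for $\mathbb P[R>1]$ |
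|---|---|---|---|
| 0.05 | 0.155 | 5.5 | 0.06 |
| 0.15 | 0.325 | 2.1 | 0.14 |
| 0.25 | 0.444 | 1.25 | 0.21 |
| 0.50 | 0.652 | 0.53 | 0.37 |

At level $1/2$ the limiting rank has infinite mean. These are limiting values; we give no bound on the speed of convergence.

## 7. Appendix

We fix a nonempty compact set $A\subset(0,1)$. Positive constants $c,C$ may change from line to line and may depend on $P$, $\Phi$ and $A$. Write $F_m(s)=P[\overline B(m,\sqrt s)]$.

We use three elementary facts. First, $\mathbb P[S<s]>0$ for all $s>0$, because the tails of the series tend to zero and its terms are independent and can be arbitrarily small. Second, $F_m$ has a density bounded by $\pi f_1(0)f_2(0)$, as one sees by conditioning on $Z_3,Z_4,\dots$. Third,
$$\big|\mathbb Ee^{-z(Z_j-t)^2}\big|\le Cf_j(0)|z|^{-1/2},\qquad \operatorname{Re}z\ge0,\ z\ne0,\ t\in\mathbb R.\tag{7.1}$$
Indeed, $|\int_Ie^{-zx^2}dx|\le C|z|^{-1/2}$ for every bounded interval $I$: use the trivial bound on $|x|\le|z|^{-1/2}$ and integrate by parts elsewhere. Then integrate over the level sets of $f_j$, which are intervals.

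In the next expansion it is essential that the remainder contains the weak norm $|m|_*$.

**Proposition 7.1.** *The densities $\rho,\rho_j$ are smooth, and $|\rho_j^{(l)}(s)|\le C_lc_je^s$ for $l\ge0$. For $\|m\|\le1$ and $s\ge0$,*
$$\Big|F_m(s)-F(s-\|m\|^2)-2\sum_jm_j^2\rho_j'(s)\Big|\le Ce^s\|m\|^2|m|_*^2.\tag{7.2}$$

*Proof.* Let $z=1+iy$, $W_m=S-2\langle X,m\rangle$ and $L(m)=\mathbb Ee^{-zW_m}$. By independence and symmetry, $L(m)=\prod_j\phi_j(m_j)$, where
$$\phi_j(t)=\mathbb E\big[e^{-zZ_j^2}\cosh(2ztZ_j)\big]=e^{zt^2}\,\mathbb Ee^{-z(Z_j-t)^2}.$$
By (7.1), $|\phi_j(t)|\le e^{t^2}\min(1,Cf_j(0)|z|^{-1/2})$. Consequently:

(∗) Any product of the $\phi_j(t_j)$, with $t_j\in\{0,m_j\}$ and at most two factors omitted, is bounded by $C_k|z|^{-k}$ for every $k$. The bound is uniform in $\|m\|\le1$ and in the omitted indices.

Put $d_j=\phi_j(m_j)-\phi_j(0)$ and $g_j=\mathbb E[Z_j^2e^{-zZ_j^2}]$, so that $|g_j|\le c_j$. We have $|\cosh w-1-w^2/2|\le|w|^4e^{|\operatorname{Re}w|}$ and $x^4e^{-x^2+2|x|}\le C\min(x^2,1)$. Hence
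$$|d_j-2z^2m_j^2g_j|\le C|z|^4c_jm_j^4,\qquad|d_j|\le C|z|^4c_jm_j^2.$$
Telescoping twice, first for finitely supported $m$ and then by continuity,
$$L(m)-L(0)=\sum_jd_j\prod_{l\ne j}\phi_l(0)+\sum_{i<j}d_id_j\prod_{l<i}\phi_l(m_l)\prod_{l>i,\,l\ne j}\phi_l(0).$$
Both $\sum c_jm_j^4$ and $|m|_*^4$ are at most $\|m\|^2|m|_*^2$. So (∗) gives, for every $k$,
$$\Big|L(m)-L(0)-2z^2\sum_jm_j^2\,\mathbb E[Z_j^2e^{-zS}]\Big|\le C_k|z|^{-k}\|m\|^2|m|_*^2.\tag{7.3}$$

It also gives $|L(m)|\le C_k|z|^{-k}$ and $|\mathbb E[Z_j^2e^{-zS}]|\le C_kc_j|z|^{-k}$. Laplace inversion now yields the assertions about $\rho$ and $\rho_j$. Inserting (7.3) in
$$\mathbb P[W_m\le u]=\frac1{2\pi}\int_{\mathbb R} e^{zu}L(m)\,\frac{dy}z$$
we obtain $\mathbb P[W_m\le u]=F(u)+2\sum m_j^2\rho_j'(u)+O(e^u\|m\|^2|m|_*^2)$. Take $u=s-\|m\|^2$ and use the bound on $\rho_j''$. □

**Proof of Lemma 2.2.** Let $U=(s-\sum_{l\ne j}Z_l^2)_+^{1/2}$, which is positive with positive probability if $s>0$. Conditioning on the coordinates other than the $j$-th,
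$$F(s)=2\,\mathbb E\int_0^Uf_j(x)\,dx,\qquad\rho_j(s)=\mathbb E[Uf_j(U)].\tag{7.4}$$
The second identity holds everywhere because both sides are continuous. Thus $s\rho(s)\ge\rho_j(s)>0$ for $s>0$. The continuity of $\kappa_j$ and the bound $Cc_j$ follow from Proposition 7.1.

The function $u\mapsto\int_0^u(f_j(x)-f_j(u))\,dx$ is strictly increasing. By (7.4), so is $F-2\rho_j$ on $(0,\infty)$. Its derivative $\rho-2\rho_j'$ is therefore nonnegative, and positive on a dense open subset. Since $\Psi$ is strictly increasing, $\kappa_j<1$. The bound is uniform by continuity and because $c_j\to0$.

If $\Psi$ is concave, $d\Psi$ restricted to $(0,s_\alpha)$ is a positive mixture of Lebesgue measures on intervals $(0,u)$. Since $\int_0^u\rho_j'=\rho_j(u)>0$, we get $\kappa_j>0$. □

**Proposition 7.2.** *There are increasing bijections $\psi_\alpha$ of $\mathbb R$, with inverses Lipschitz uniformly in $\alpha\in A$, such that $J_\alpha(m,Q):=\psi_\alpha^{-1}(D_\alpha(m,Q))$ has the following properties. For every $\eta>0$ there is $\delta\in(0,1)$ such that*
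$$\Big|J_\alpha(m,P)-\|m\|^2+\sum_j\kappa_j(\alpha)m_j^2\Big|\le\eta|m|_*^2,\qquad\|m\|\le\delta,\ \alpha\in A.\tag{7.5}$$
*Also, $J_\alpha(m,P)\ge c\min(\|m\|^2,1)$ for all $m$. For the quadratic loss, $D_\alpha(m,P)=D_\alpha(0,P)+\beta J_\alpha(m,P)$.*

*Proof.* For $|v|\le v_0:=\frac12\min_As_\alpha$, define
$$\psi_\alpha(v)=\int_0^\infty(\beta-F(s-v))_+\,d\Psi(s).$$
As $d\Psi$ has no atoms, $\psi_\alpha'(v)=\int_0^{s_\alpha+v}\rho(s-v)\,d\Psi(s)$. This derivative is positive and jointly continuous on $A\times[-v_0,v_0]$. Extend $\psi_\alpha$ to $\mathbb R$ by its tangent lines at $\pm v_0$.

Let $v=\|m\|^2$ and $g(s)=F_m(s)-F(s-v)$. By (7.2), $|g|\le C|m|_*^2$ on bounded intervals. Fix $\epsilon\in(0,v_0)$. For small $\|m\|$, uniformly in $\alpha$, both $F_m(s)$ and $F(s-v)$ are below $\beta$ for $s\le s_\alpha-\epsilon$ and above $\beta$ for $s\ge s_\alpha+\epsilon$. Therefore
$$\Big|D_\alpha(m,P)-\psi_\alpha(v)+\int_0^{s_\alpha}g\,d\Psi\Big|\le C|m|_*^2\big(\Psi(s_\alpha+\epsilon)-\Psi(s_\alpha-\epsilon)\big).$$
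Since $\epsilon$ is arbitrary, (7.2), (2.2) and the mean value theorem give, uniformly on $A$ as $\|m\|\to0$,
$$D_\alpha(m,P)=\psi_\alpha(v)-\psi_\alpha'(0)\sum\kappa_jm_j^2+o(|m|_*^2)=\psi_\alpha\Big(v-\sum\kappa_jm_j^2\Big)+o(|m|_*^2).$$
This proves (7.5). With Lemma 2.2, it also proves the lower bound near zero.

For each $u$, $\mathbb P[|Z_j-t|\le u]$ is nonincreasing in $|t|$. Change one coordinate at a time and pass to the limit, using that spheres are $P$-null. This shows that $F_{tm}(s)$ is nonincreasing in $t\ge0$. Hence $J_\alpha(tm,P)$ is nondecreasing in $t$, and the lower bound extends to $E$.

Finally, for the quadratic loss, $\psi_\alpha(v)=D_\alpha(0,P)+\beta v$ when $v\ge0$. □

**Proposition 7.3.** *For every $r>0$,*
$$\Delta_n(r):=\sup_{\alpha\in A,\ \|m\|\le r}|D_\alpha(m,P_n)-D_\alpha(m,P)|=O_P(n^{-1/4}).$$
*Moreover, $\max\{\|X_{(i)}\|:i\in\mathcal R_n(A)\}\to0$ in probability, and $\|m_n(\alpha)\|=O_P(n^{-1/8})$ for $\alpha\in A$.*

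*Proof.* Choose $r'$ with $\mathbb P[\|X\|>r']<\min A$. With probability tending to one, the integrands in (2.1) for $P$ and $P_n$ vanish when $s\ge\bar s:=(r+r')^2$, for all $\|m\|\le r$ and $\alpha\in A$.

For $0<\epsilon\le1$, let $\chi(u)=\min(1,u_+/\epsilon)$. If $0\le s\le\bar s+1$ and $\|m\|\le r$, then $\chi(s-\|x-m\|^2)=\chi(\langle w,\iota(x)\rangle)$, where
$$w=(s-\|m\|^2,-1,2m),\qquad\iota(x)=(1,\|x\|^2,x)\,I\{\|x\|\le r+\sqrt{\bar s+1}\}$$
are bounded vectors of $\mathbb R^2\times E$. The function $\chi$ is $1/\epsilon$-Lipschitz and vanishes at zero. With independent random signs $\varepsilon_i$, symmetrization and the contraction inequality [**9**, Theorem 4.12] give
$$\mathbb E\sup_{m,s}\Big|\int\chi(s-\|x-m\|^2)\,d(P_n-P)(x)\Big|\le\frac C{\epsilon n}\,\mathbb E\Big\|\sum_{i\le n}\varepsilon_i\iota(X_i)\Big\|\le\frac C{\epsilon\sqrt n}.$$
Now $\chi(u)\le I\{u\ge0\}\le\chi(u+\epsilon)$, and the $F_m$ are uniformly Lipschitz. So the empirical and true probabilities of the balls involved differ uniformly by $O_P(\epsilon+\epsilon^{-1}n^{-1/2})$. Take $\epsilon=n^{-1/4}$ and integrate with respect to $d\Psi$.

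Next, let $s_1=\max_As_\alpha$. Then $D_\alpha(0,P)\le\beta\Psi(s_1)$, whereas for $\|m\|>r$,
$$D_\alpha(m,P_n)\ge\big(\beta-P_n[\|x\|>r-\sqrt{s_1+1}]\big)\Psi(s_1+1).$$
Fix $r$ so large that, with probability tending to one, the right side exceeds $D_\alpha(0,P)+c$ for all $\alpha\in A$. Since $X_{(1)}\to0$, all selected curves and trimmed means then lie in $\overline B(0,r)$ with probability tending to one.

Comparison with $X_{(1)}$ shows that $J_\alpha(\cdot,P)$ is uniformly $o_P(1)$ at the curves selected at level $\alpha\in A$. Comparison with $0$ gives $J_\alpha(m_n(\alpha),P)\le C\Delta_n(r)$. The lower bound in Proposition 7.2 finishes the proof. □

We write $\Delta_n=\Delta_n(1)$ and turn to the innermost curves. The next lemma is what makes moment and decay conditions unnecessary.

**Lemma 7.4.** *Let $U>0$ have density proportional to $e^{-u^2}f(u)$, where $f$ is bounded and decreases to zero. Put $Y=U^2$ and $v=\operatorname{Var}Y$. Then, with absolute constants,*
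$$v\le C,\qquad\mathbb E|Y-\mathbb EY|^3\le Cv,\qquad1-|\mathbb Ee^{iyY}|\ge cv\min(y^2,1).$$
*Also, $\mathbb Ee^{bY}\le(1-b)^{-1/2}$ for $0\le b<1$.*

*Proof.* The function $f$ is a mixture of indicators of intervals $(0,B)$. So there is a random $B$ given which $U$ has density proportional to $e^{-u^2}$ on $(0,B)$. This law is stochastically smaller than the one with $B=\infty$, which proves the last claim.

Write $Y=wV^2$, with $w=\min(B^2,1)$ and $V>0$. Given $B$, the density of $V$ at $x$ lies between $e^{-1}I_{(0,1)}(x)$ and $e^{2-x^2}$. Hence
$$c\,\mathbb Ew^2\le\mathbb E\operatorname{Var}(Y\mid B)\le v\le C\,\mathbb Ew^2,\qquad\mathbb EY^3\le C\,\mathbb Ew^3\le Cv.$$
This gives the first two claims.

The characteristic function $g(y)=\int_0^1e^{iyx^2}dx$ satisfies $1-|g(y)|\ge c\min(y^2,1)$. The lower bound on the density of $V$ then gives
$$1-|\mathbb Ee^{iyY}|\ge e^{-1}\,\mathbb E\big(1-|g(wy)|\big)\ge c\,\mathbb Ew^2\min(y^2,1).\qquad\square$$

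Let $d\mathbb P_\theta=e^{-\theta S}d\mathbb P/\Lambda(\theta)$. Under $\mathbb P_\theta$, the variables $Y_j=\theta Z_j^2$ are independent and satisfy Lemma 7.4. Their sum has mean $\theta a(\theta)$ and variance $\sigma^2(\theta)$. The density of $\sqrt{2\theta}Z_j$ is proportional to
$$e^{-x^2/2}f_j\big(x/\sqrt{2\theta}\big).\tag{7.6}$$
For fixed $j$, this density tends to the standard normal density as $\theta\to\infty$, and is bounded by a multiple of it for $\theta\ge1$.

**Proof of Lemma 2.3.** By (7.6), the mean and the variance of each $Y_j$ tend to $1/2$. Thus $\theta a(\theta)\to\infty$ and $\sigma(\theta)\to\infty$.

The derivative of $\log\Lambda+\theta a$ is $-\sigma^2/\theta$. So the positive continuous function $\Lambda e^{\theta a}/\sigma$ is $o(\theta^{-k})$ for every $k$. This gives the existence of $\theta_n$, as well as $\theta_n\to\infty$ and $\log\theta_n=o(\log n)$.

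By Jensen's inequality, $1/\Lambda=\mathbb E_\theta e^{\theta S}\ge e^{\theta a}$. Hence $a(\theta)\le\epsilon-\theta^{-1}\log F(\epsilon)$ for every $\epsilon>0$, and $a_n\to0$. □

Let $\nu_n$ be $n$ times the law of $\big(\theta_n(S-a_n),\sqrt{2\theta_n}X\big)$ on $\mathbb R\times E_*$. We denote points of this space by $(t,x)$.

**Proposition 7.5.** (a) *Let $0\le b_j\le\bar b<1$ and $\sum b_j\le B$. There is $C$, depending only on $\bar b$, $B$ and $P$, such that for every Borel set $I\subset\mathbb R$,*
$$\int_{I\times E_*}\exp\Big(\frac12\sum_jb_jx_j^2\Big)d\nu_n\le C\int_Ie^t\,dt.$$

(b) *For every $u$, the restriction of $\nu_n$ to $\{t\le u\}$ converges weakly to that of $e^tdt\otimes\gamma$.*

*Proof.* Write $\theta=\theta_n$, $\sigma=\sigma(\theta_n)$ and $T=\theta(S-a_n)$. By (2.3),
$$\nu_n(dt,dx)=\sqrt{2\pi}\,\sigma e^t\;\mathbb P_\theta\big[T\in dt,\ \sqrt{2\theta}X\in dx\big].\tag{7.7}$$

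(a) Let $d\mathbb P^b=N^{-1}\exp(\sum b_jY_j)\,d\mathbb P_\theta$, where $N$ is the normalizing constant. By Lemma 7.4, $N\le\prod(1-b_j)^{-1/2}\le C$. The $Y_j$ are independent under $\mathbb P^b$, and the law of each dominates $(1-\bar b)^{1/2}$ times its law under $\mathbb P_\theta$. With $v_j=\operatorname{Var}_\theta Y_j$, Lemma 7.4 therefore gives
$$|\mathbb E^be^{iyY_j}|\le\exp\big(-cv_j\min(y^2,1)\big).$$
On the other hand, (7.1) and $\theta\ge1$ give
$$|\mathbb E^be^{iyY_j}|\le\frac{|\mathbb Ee^{-\theta(1-b_j-iy)Z_j^2}|}{\mathbb Ee^{-\theta Z_j^2}}\le C\frac{f_j(0)}{f_j(1)}|y|^{-1/2}.$$

Fix $k\ge0$. Use the second bound for $j=k+1,k+2,k+3$ and the first for larger $j$. Since the $v_j$ are bounded,
$$\Big|\mathbb E^b\exp\Big(iy\sum_{j>k}Y_j\Big)\Big|\le C_k\min(1,|y|^{-3/2})\exp\big(-c\sigma^2\min(y^2,1)\big).\tag{7.8}$$
The integral of the right side is at most $C_k/\sigma$. Taking $k=0$, the density of $T$ under $\mathbb P^b$ is at most $C/\sigma$. Now (a) follows from (7.7).

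(b) Fix $k$ and work under $\mathbb P_\theta$. The variable $T'=T-\sum_{j\le k}Y_j$ has bounded mean and variance $\sigma^2+O(1)$. The third absolute central moments of its summands add up to $O(\sigma^2)$. By Lyapunov's theorem, $T'/\sigma$ is asymptotically $N(0,1)$.

By (7.8) with $b=0$, the characteristic function of $T'/\sigma$ is bounded by $C_ke^{-cy^2}$ on $|y|\le\sigma$, and the integral of its modulus over $|y|>\sigma$ tends to zero. It thus converges in $L^1$. Hence the density $\pi_n$ of $T'$ satisfies $\sqrt{2\pi}\,\sigma\pi_n\to1$, pointwise and boundedly.

By (7.7), the density of $(t,x_1,\dots,x_k)$ under $\nu_n$ is
$$e^t\sqrt{2\pi}\,\sigma\,\pi_n\Big(t-\frac12\sum_{j\le k}x_j^2\Big)$$
times the product of the $k$ normalized densities (7.6). Dominated convergence proves (b) for these marginals.

Finally, (a) with a single nonzero $b_j=1/2$ gives $\int_{t\le u}x_j^2\,d\nu_n\le Ce^u$, uniformly in $j$ and $n$. So $\int_{t\le u}\sum_{j>k}c_jx_j^2\,d\nu_n\to0$ as $k\to\infty$, uniformly in $n$. This gives convergence in $\mathbb R\times E_*$. □

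Put $T_{n,i}=\theta_n(\|X_{(i)}\|^2-a_n)$ and $\xi_{n,i}=\sqrt{2\theta_n}X_{(i)}$.

**Corollary 7.6.** (a) *For every $k$, $(T_{n,i},\xi_{n,i})_{i\le k}\xrightarrow{d}(\log\Gamma_i,\xi_i)_{i\le k}$.*

(b) *Let $q(x)=\frac12\sum b_jx_j^2$, with $b_j$ as in Proposition 7.5, and let $L_n=O_P(1)$. The largest $i$ such that $T_{n,i}-q(\xi_{n,i})\le L_n$, taken as zero if there is none, is $O_P(1)$. Also, $\log\Gamma_i-q(\xi_i)\to\infty$ almost surely.*

*Proof.* (a) The number of rescaled observations in $\{t\le u\}$ is binomial and tends to a Poisson variable with mean $e^u$. Given their number, they are i.i.d. with the normalized restriction of $\nu_n$. Apply Proposition 7.5(b), note that the limit has no ties in $t$, and let $u\to\infty$.

(b) It suffices to treat a constant $L_n=L$. Choose $r>1$ with $r\bar b<1$. By Proposition 7.5(a),
$$\nu_n\{t>u,\ t-q(x)\le L\}\le\int_{t>u}e^{r(q(x)+L-t)}\,d\nu_n\le Ce^{rL-(r-1)u}.$$
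This is small for large $u$, uniformly in $n$, and only $O_P(1)$ observations have $t\le u$. In the limit process, the expected number of $i$ with $\log\Gamma_i-q(\xi_i)\le L$ is $e^L\int e^q\,d\gamma<\infty$. □

**Proof of Theorem 3.1.** Take $A$ containing the levels under consideration. The curves selected at level $\alpha$ are those minimizing
$$V_{n,i}(\alpha):=\theta_n\big(J_\alpha(X_{(i)},P_n)-a_n\big).$$
Given $\eta$, let $\delta$ be as in (7.5). For every $i$ with $\|X_{(i)}\|\le\delta$,
$$\sup_{\alpha\in A}\big|V_{n,i}(\alpha)-T_{n,i}+q_\alpha(\xi_{n,i})\big|\le\frac\eta2|\xi_{n,i}|_*^2+C\theta_n\Delta_n.\tag{7.9}$$
Here $\theta_n\Delta_n=o_P(1)$, by Lemma 2.3 and Proposition 7.3.

For fixed $i$, we have $\|X_{(i)}\|=o_P(1)$ and $|\xi_{n,i}|_*=O_P(1)$. So the left side of (7.9) is $o_P(1)$. By Lemma 2.2, the map $x\mapsto(q_\alpha(x))_{\alpha\in A}$ is continuous from $E_*$ to $C(A)$. Corollary 7.6(a) then gives, with the uniform norm on $A$,
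$$(V_{n,i},T_{n,i},\xi_{n,i})_{i\le k}\xrightarrow{d}(V_i,\log\Gamma_i,\xi_i)_{i\le k}.\tag{7.10}$$

We next exclude large ranks. Choose $\eta$ so small that $b_j=\sup_A(\kappa_j)_++\eta c_j$ satisfies $\sup_jb_j<1$, and let $q$ be the associated quadratic form. With probability tending to one, all selected curves have norm at most $\delta$. By (7.9), every $i\in\mathcal R_n(A)$ then satisfies
$$T_{n,i}-q(\xi_{n,i})\le\sup_AV_{n,1}+C\theta_n\Delta_n=O_P(1).$$
By Corollary 7.6(b), $\max\mathcal R_n(A)=O_P(1)$. The same corollary gives $\inf_AV_i\to\infty$ almost surely. Thus the limiting minima are attained and $\mathcal R(A)$ is finite.

Up to events of arbitrarily small probability, we may therefore restrict both minimizations to $i\le k$, for a large $k$. In the limit problem, $i$ is selected at some level exactly when
$$\min_{\alpha\in A}\ \max_{l\le k,\ l\ne i}\big(V_i(\alpha)-V_l(\alpha)\big)\le0.$$
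The left side is $\log\Gamma_i$ plus a function of the other variables. It is almost surely nonzero, since $(\Gamma_1,\dots,\Gamma_k)$ has a density and is independent of the $\xi_l$. Thus the set of selected indices is almost surely unchanged by sufficiently small uniform perturbations of $V_1,\dots,V_k$.

The same argument for a single level shows that $R(\alpha)$ is unique and stable under such perturbations. All the assertions follow from (7.10) and the continuous mapping theorem. □

**Proof of Corollary 3.2.** With probability tending to one, the first $k+1$ norms are at most one. In that case
$$\|X_{(i+1)}\|-\|X_{(i)}\|\ge\frac{T_{n,i+1}-T_{n,i}}{2\theta_n},\qquad i\le k.$$
The numerators converge in distribution to positive variables, while $\theta_n\|m_n\|=o_P(1)$. So all these gaps exceed $2\|m_n\|$ with probability tending to one. The first $k$ curves then keep their ranks when $0$ is replaced by $m_n$. Since $R_n=O_P(1)$, the first claim follows. The second follows from Theorem 3.1 and $\theta_na_n\to\infty$. □

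**Proof of Theorem 5.1.** We use a convexity property familiar from the distance to a measure [**3**]. The function
$$G_n(m)=\|m\|^2-\frac{D_\alpha(m,P_n)}\beta=\sup_\tau\frac1\beta\int\big(2\langle x,m\rangle-\|x\|^2\big)\tau(x)\,dP_n(x)$$
is convex, and $2M_n(m)$ is a subgradient at $m$. By Proposition 7.2, for every $\eta'>0$ and all small $\|m\|$,
$$\big|G_n(m)+D_\alpha(0,P)/\beta-\langle Km,m\rangle\big|\le\eta'|m|_*^2+\Delta_n/\beta.$$
For small $\|m\|$ and $\|x\|$, and $0<t\le1$, the subgradient inequality at $m\pm tx$ gives
$$2t\,|\langle M_n(m)-Km,x\rangle|\le Ct^2|x|_*^2+3\eta'(|m|_*^2+|x|_*^2)+2\Delta_n/\beta.$$
Choose first $t$ and then $\eta'$. We find that for every $\eta>0$ there are $\delta$ and $C_\eta$ such that
$$|\langle M_n(m)-Km,x\rangle|\le\eta(|m|_*^2+|x|_*^2)+C_\eta\Delta_n,\qquad\|m\|,\|x\|\le\delta.\tag{7.11}$$
Taking the supremum over $\|x\|=|m|_*+n^{-1/8}$ gives, for large $n$,
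$$\|M_n(m)-Km\|\le2\eta|m|_*+\epsilon_n,\qquad\|m\|\le\delta/2,\tag{7.12}$$
where $\epsilon_n=O_P(n^{-1/8})$ does not depend on $m$.

(a) Put $w_n^k=\sqrt{2\theta_n}\,u_n^k$. Suppose that $\|u_n^k\|=o_P(1)$ and $|w_n^k|_*=O_P(1)$, as is the case for $k=0$. Since $\eta$ is arbitrary, (7.12) gives $\|w_n^{k+1}-Kw_n^k\|=o_P(1)$, and both properties pass to $k+1$. By induction, $\|w_n^k-K^kw_n^0\|=o_P(1)$. Theorem 3.1 now gives (a), jointly with (7.10).

(b) Choose $\eta$ with $r=\bar\kappa+2\eta<1$. By (7.12), with probability tending to one, $M_n$ maps $\overline B(0,\delta/2)$ into itself and
$$\|u_n^k\|\le r^{k-1}\|u_n^1\|+\epsilon_n/(1-r)\qquad\text{for all }k\ge1.\tag{7.13}$$

Suppose that $k_n\to\infty$ or that $k_n$ is a constant $k\ge1$, and put $w_n=w_n^{k_n-1}$. In the first case $|w_n|_*=o_P(1)$, by (7.13). In the second, $w_n\xrightarrow{d}K^{k-1}\zeta$ in $E_*$. The returned curve minimizes
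$$U_{n,i}=T_{n,i}-2\theta_n\langle u_n^{k_n},X_{(i)}\rangle,$$
and its norm is at most $2\|u_n^{k_n}\|+\|X_{(1)}\|=o_P(1)$. For any $\eta$, (7.11) gives, uniformly over those $i$ with $\|X_{(i)}\|\le\delta$,
$$\big|U_{n,i}-T_{n,i}+\langle Kw_n,\xi_{n,i}\rangle\big|\le\eta(|w_n|_*^2+|\xi_{n,i}|_*^2)+o_P(1).\tag{7.14}$$
Since $|\langle Kw,x\rangle|\le C|w|_*|x|_*$, it follows that $U_{n,i}\ge T_{n,i}-2\eta|\xi_{n,i}|_*^2-O_P(1)$, with the same uniformity. Also, $U_{n,1}=O_P(1)$. Taking $\eta<1/4$, Corollary 7.6(b) shows that $R_n^{k_n}=O_P(1)$.

If $k_n\to\infty$, (7.14) gives $U_{n,i}=T_{n,i}+o_P(1)$ for each $i$. Hence $\mathbb P[R_n^{k_n}=1]\to1$.

If $k_n=k\ge1$, then $U_{n,2}-U_{n,1}$ converges in distribution to
$$\log(\Gamma_2/\Gamma_1)-\sum_j\kappa_j^k\,\zeta_j(\xi_{2j}-\xi_{1j}).$$
Condition on all the variables except $\xi_{21}$. Since $\kappa_1>0$, for large $|\xi_{21}|$ we have $R=2$, so that $\zeta=\xi_2$, and the displayed quantity is negative. Therefore $\liminf\mathbb P[R_n^k\ne1]>0$. For $k=0$ the same conclusion is part of Theorem 4.2.

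A sequence $k_n$ that does not tend to infinity is constant along a subsequence, so the proof is complete. □
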